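# OPTIMAL COMMUNITY DETECTION BELOW THE SPECTRAL THRESHOLD IN DENSE HETEROGENEOUS GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This article determines the smallest misclassification rate in the dense degree-corrected stochastic block model with any number $K$ of symmetric classes, for a family of weight distributions that extend up to 1, such as the uniform one. The nodes of largest weight then form a smaller copy of the clustering problem, so that a solution found on about $\sqrt n$ of the $n$ nodes can be carried to the whole graph. We show that (i) the optimal rate is given by the largest solution of a scalar integral equation, (ii) it is always attained in time $\exp(\mathcal O(\sqrt n\log n))$, and (iii) it is attained in polynomial time above the Kesten–Stigum threshold. For large $K$, clustering thus succeeds in subexponential time at a signal-to-noise ratio of order $(\log K)/K$ times that threshold. A bound on low-degree polynomials indicates that the exponent $1/2$ cannot be improved.

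***Index Terms***— community detection, degree-corrected block model, phase transitions, computational gaps, Hankel matrices.

## 1. INTRODUCTION

Two questions govern the performance of community detection: how many nodes must be misclassified, and how much computation is needed to do that well. In the homogeneous stochastic block model (SBM), spectral methods and belief propagation work above the Kesten–Stigum (KS) threshold. When there are enough classes, clustering remains possible below it, but the known procedures take exponential time and this is believed to be unavoidable [1, 2, 3, 4]. This range of parameters is called the hard phase. Fast algorithms below the KS threshold are known when the number of classes exceeds $\sqrt n$ [5]. Here it stays fixed.

Real networks have heterogeneous degrees, which the degree-corrected SBM [6] accounts for. Tiomoko Ali and Couillet [7] studied its dense version, in which nodes $i\in\mathcal C_a$ and $j\in\mathcal C_b$ are joined with probability $q_iq_j(1+M_{ab}/\sqrt n)$. The unknown weights $q_i$ follow a law $\mu$ compactly supported in $(0,1)$. They located the phase transition of a normalized modularity matrix and observed that spreading out $\mu$ delays it. The normalization was optimized in [8]. For bounded noise profiles, the mutual information has since been computed [9, 10]. Message passing [11], spectral methods [12] and low-degree polynomials [13] have been analyzed in the corresponding Gaussian models. These works point to the same picture as in the homogeneous case, with the KS threshold given by an operator norm.

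We show that the picture changes when the weights reach 1. The information carried by a pair of nodes is proportional to $q_iq_j/(1-q_iq_j)$. Near $q_i=q_j=1$, restricting attention to a fraction $s$ of the nodes multiplies it by $1/s$. A solution can therefore be passed from one scale to the next, starting from about $\sqrt n$ nodes. This yields the exact optimal misclassification rate for every $K$, and an algorithm attaining it in time $\exp(n^{1/2+o(1)})$ throughout the hard phase. To our knowledge, no subexponential algorithm was known to cluster a dense block model with fixed $K$ below its KS threshold.

The mechanism is related to spatial coupling [14], which is imposed by design in coding and serves as a proof device for matrix estimation [15]. Here the model supplies it. Seeding message passing by an exhaustive search over hubs was proposed for preferential attachment graphs in [16]. Our way of keeping iterations independent is inspired by the colour coding in [17]. We also use the pinning argument of [18] and the low-degree calculus of [17, 19, 20]. Proofs are given in the Appendix.

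*Notations:* Boldface denotes vectors and matrices, $|\cdot|$ is the Euclidean norm or cardinality, $\|\cdot\|$ is the operator norm, and $\preceq$ is the semidefinite order. The average over a set $E$ of nodes is $\operatorname{avg}_E$. The positive constants $c,C$ do not depend on $n$ and may change between lines.

## 2. MAIN RESULTS

We first state the general results, and then specialize them to uniform weights.

### 2.1. Heterogeneous model

Let $K\ge2$ and $d=K-1$. Let $\mathbf e_1,\dots,\mathbf e_K\in\mathbb R^d$ satisfy $\mathbf e_a^{\mathsf T}\mathbf e_b=K\delta_{ab}-1$. A uniformly chosen $\mathbf e_a$ is centered with identity covariance. Node $i$ has class $\sigma_i$, and we write $\mathbf u_i=\mathbf e_{\sigma_i}$. Given the classes and weights, the entries $A_{ij}$, $i<j$, of the adjacency matrix are independent Bernoulli variables of parameter
$$P_{ij}=q_iq_j\big(1+M_{\sigma_i\sigma_j}/\sqrt n\big).$$

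**Assumption 1.** *The following parameters are fixed as $n\to\infty$.*

1. *The $\sigma_i$ are i.i.d. and uniform on $\{1,\dots,K\}$.*
2. *$M_{ab}=\ell\,\mathbf e_a^{\mathsf T}\mathbf e_b-\beta$, with $\ell\ne0$ and $\beta\ge\max\{d\ell,-\ell\}$.*
3. *The $q_i$ are i.i.d. and independent of the classes. Their law $\mu$ has a density $f$ on $(0,1)$ such that $qf(q)$ is nondecreasing and $\rho=f(1^-)$ is finite.*

The number $\ell$ is the nonzero eigenvalue so denoted in [7]. The condition on $\beta$ ensures $P_{ij}\le1$. Item 3 says that $x_i=-\log q_i$ has a nonincreasing density $g$ on $(0,\infty)$, with $g(0^+)=\rho$. The misclassification rate of an estimate $\hat\sigma$ is
$$\operatorname{err}(\hat\sigma)=\min_{\tau}\frac1n\,\big|\{i:\hat\sigma_i\ne\tau(\sigma_i)\}\big|,$$
where $\tau$ ranges over permutations of the classes.

The results are expressed through the Gaussian channel
$$\mathbf y=\mathbf u+\gamma^{-1/2}\mathbf w,\qquad \mathbf u\text{ uniform on }\{\mathbf e_a\},\quad \mathbf w\sim\mathcal N(0,\mathbf I_d).\tag{1}$$
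Let $P_e(\gamma)$ be its smallest probability of error, $\hat{\mathbf u}_\gamma(\mathbf y)=\mathbb E[\mathbf u\mid\mathbf y]$, and $F(\gamma)=d^{-1}\mathbb E|\hat{\mathbf u}_\gamma|^2$.

Informally, if node $j$ comes with an estimate $\hat{\mathbf u}_j$, then $A_{ij}$ carries Fisher information $\ell^2n^{-1}\kappa(x_i,x_j)\hat{\mathbf u}_j\hat{\mathbf u}_j^{\mathsf T}$ on $\mathbf u_i$, where
$$\kappa(x,y)=\frac1{e^{x+y}-1}.$$
This leads, as in [10, 11], to the recursion
$$\gamma_0\equiv\infty,\qquad \gamma_{k+1}(x)=\ell^2\int_0^\infty\kappa(x,y)F(\gamma_k(y))g(y)\,dy .\tag{2}$$
It decreases to its largest fixed point $\gamma^\star$. Set
$$\mathcal E^\star=\int_0^\infty P_e(\gamma^\star(x))\,g(x)\,dx .$$

**Theorem 1** (Lower bound). *Under Assumption 1, every estimator, even one that knows the weights, satisfies $\operatorname{err}(\hat\sigma)\ge\mathcal E^\star-o_P(1)$.*

In the homogeneous model, the largest fixed point need not be attainable at any computational cost. What differs here is that, as $s\downarrow0$,
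$$\kappa_s(x,y):=s\,\kappa(sx,sy)\ \uparrow\ \frac1{x+y}\quad\text{strictly},\qquad g(sy)\uparrow\rho .\tag{3}$$
Shrinking a fixed point towards $x=0$ therefore gives a profile that produces more information than it needs. The next lemma shows that this remains true on a bounded range of scales.

**Lemma 1** (A travelling profile). *Suppose $\gamma^\star\not\equiv0$ and let $\varepsilon\in(0,1)$. There exist $s_0\in(0,1)$, $\zeta>0$, $0<\delta<X$ with $g(X)>0$, and a positive continuous function $\underline\gamma$ on $[\delta,X]$, such that*
$$\ell^2\int_\delta^X\kappa_{s_0}(x,y)F(\underline\gamma(y))g(y)\,dy\ \ge\ \underline\gamma(x)+\zeta\qquad(\delta\le x\le X),\tag{4}$$
$$s_0\int_\delta^X\big(1-P_e(\underline\gamma(x))\big)g(x)\,dx\ \ge\ 1-\mathcal E^\star-\varepsilon .\tag{5}$$

Moving this profile from scale $n^{-1/2}\log n$ to scale $s_0$ gives our main result.

**Theorem 2** (Optimal clustering). *Let Assumption 1 hold and let $\varepsilon>0$. There is a randomized algorithm, which depends on $(K,\ell,\mu,\varepsilon)$ and reads only $\mathbf A$, such that*
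$$\limsup_{n\to\infty}\mathbb E\operatorname{err}(\hat\sigma)\le\mathcal E^\star+\varepsilon .$$
*It uses $\exp(\mathcal O(\sqrt n\log n))$ operations. If $\pi\rho\ell^2>1$, then $n^{\mathcal O(1)}$ operations suffice.*

To locate the transition, let $\lambda_K$ be the infimum of those $\lambda>0$ for which some measurable $m:(0,1]\to[0,1]$, not almost everywhere zero, satisfies
$$m(x)\le F\Big(\lambda\int_0^1\frac{m(y)}{x+y}\,dy\Big).\tag{6}$$

**Corollary 1** (Phase transition). *One has $\mathcal E^\star<1-1/K$ if and only if $\rho\ell^2>\lambda_K$. The rate $\mathcal E^\star$ is continuous in $\ell$. Moreover,*
$$\frac1{\pi(K-1)}\le\lambda_K\le\frac1\pi,\qquad\text{and}\qquad \lambda_K\le(2+o(1))\frac{\log_2K}{K}\quad\text{as }K\to\infty .$$

We now turn to the necessity of the running time. For any law $\mu$ on $(0,1)$, define the Hankel matrix of moments
$$\mathbf H_\mu=\Big\{\int q^{a+b}\mu(dq)\Big\}_{a,b\ge1}.$$
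Since $qq'/(1-qq')=\sum_{a\ge1}(qq')^a$, the linearization of (2) at zero has $L^2(\mu)$ norm $\ell^2\|\mathbf H_\mu\|$. The KS threshold is thus $\ell^2\|\mathbf H_\mu\|=1$. Under Assumption 1, $\|\mathbf H_\mu\|=\pi\rho$ (Appendix A.1).

Let $r=1-\beta/\sqrt n$. Let $\mathbb E_0$ refer to the model without communities, in which $P_{ij}=rq_iq_j$.

**Theorem 3** (Low-degree polynomials). *Let items 1 and 2 of Assumption 1 hold. Let the weights be i.i.d., independent of the classes, with any law $\mu$ on $(0,1)$ such that $\ell^2\|\mathbf H_\mu\|<1$. There are $c,C>0$ such that, with probability tending to one over $\mathbf q$, every polynomial $\Phi$ of degree at most $c\sqrt n$ satisfies*
$$\mathbb E[\Phi(\mathbf A)\mid\mathbf q]\ \le\ n^C\,\mathbb E_0[\Phi(\mathbf A)^2\mid\mathbf q]^{1/2}.\tag{7}$$
*If the support of $\mu$ stays away from 1, this holds up to degree $cn$, with $C$ in place of $n^C$.*

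**Remark 1** (Interpretation). Checking a successful clustering on held-out data gives a statistic for which the ratio in (7) is exponentially large [21]. The low-degree conjecture in the form used in [21], transposed to this model, then predicts that clustering below the KS threshold needs time $\exp(n^{1/2-o(1)})$. This matches Theorem 2. For the weights of [7] it predicts $\exp(n^{1-o(1)})$. These running-time lower bounds are conjectural, whereas Theorem 3 is unconditional.

**Remark 2** (Effect of heterogeneity). The norm $\|\mathbf H_\mu\|$ is the supremum of $\int(\sum_av_aq^a)^2\mu(dq)$ over nonnegative unit vectors $\mathbf v$. The integrands are convex, so a mean-preserving spread of $\mu$ never raises the KS threshold. The delay observed in [7] comes from the matrix used there.

### 2.2. Uniform weights

Let $\mu$ be uniform on $(0,1)$. Then $\rho=1$ and $\mathbf H_\mu$ is the Hilbert matrix $\{1/(a+b+1)\}$. The results read as follows.

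| Signal strength | Optimal rate $\mathcal E^\star$ | Operations sufficient for $\mathcal E^\star+\varepsilon$ |
|---|---|---|
| $\ell^2\le\lambda_K$ | $1-1/K$ | trivial |
| $\lambda_K<\ell^2\le1/\pi$ | below $1-1/K$ | $\exp(\mathcal O(\sqrt n\log n))$ |
| $\ell^2>1/\pi$ | below $1-1/K$ | $n^{\mathcal O(1)}$ |

The middle range is nonempty for large $K$, and empty for $K=2$. Consider for example the matrix $\mathbf M=\left(\begin{smallmatrix}0&-\Delta\\-\Delta&0\end{smallmatrix}\right)$ of [7], for which $\ell=\Delta/2$. Clustering is possible exactly when $\Delta>2/\sqrt\pi\approx1.13$. With constant weights of the same mean, the transition found in [7] is at $\Delta=2\sqrt3\approx3.46$.

## 3. CONCLUDING REMARKS

Under Assumption 1, both thresholds depend on $\mu$ only through its density at $q=1$. An arbitrarily small fraction of the nodes thus decides whether the whole graph can be clustered, and reduces the cost of the hard phase to $\exp(n^{1/2+o(1)})$.

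The polynomial in Theorem 2 has a large degree, because several calibration matrices are found by enumeration. Estimating them would be the first step towards a practical method. General affinity matrices, the exact value of $\lambda_K$ for $K\ge3$, and the smallest $K$ with $\lambda_K<1/\pi$ remain to be determined.

## APPENDIX: PROOFS

We use the following facts on channel (1). The functions $F$ and $P_e$ are continuous and monotone on $[0,\infty]$. The map $\hat{\mathbf u}_\gamma$ is bounded and Lipschitz. Class permutations act irreducibly on $\mathbb R^d$, so $\mathbb E\hat{\mathbf u}_\gamma\mathbf u^{\mathsf T}=\mathbb E\hat{\mathbf u}_\gamma\hat{\mathbf u}_\gamma^{\mathsf T}=F(\gamma)\mathbf I$. The channel amounts to observing $K$ independent standard Gaussians, one of them shifted by $\sqrt{K\gamma}$. Finally,
$$\frac\gamma{1+\gamma}\le F(\gamma)\le d\gamma,\qquad 1-F(\gamma)\le4P_e(\gamma)\le4Ke^{-K\gamma/4}.\tag{8}$$
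These four bounds follow, in order, from the best linear estimator, Pinsker's inequality with $I(\mathbf u;\mathbf y)\le d\gamma/2$, the estimator given by the most likely $\mathbf e_a$, and a union bound.

We also use Hilbert's inequality [22, Ch. IX]: the kernel $1/(x+y)$ has norm exactly $\pi$ on $L^2(0,\infty)$. By dilation invariance, its norm on $L^2(\delta',1)$ tends to $\pi$ as $\delta'\downarrow0$. On that space it is compact with a positive kernel, so its norm is an eigenvalue with a positive continuous eigenfunction.

### A.1. Proofs of Lemma 1 and Corollary 1

*Proof of Lemma 1.* Put $m^\star=F(\gamma^\star)$. The fixed point equation shows that $\gamma^\star$ is positive, continuous and decreasing. Since $m^\star g$ is bounded below near 0, it also gives $\gamma^\star(0^+)=\infty$.

Take $s_0=1-\varepsilon/4$ and $y_*>0$ with $\int_{y_*}^\infty g>0$. The ratio $\kappa_{s_0}/\kappa$ is a continuous function of $x+y$ that exceeds 1 and tends to infinity. Hence it is at least $1+2\alpha$ for $y\ge y_*$, for some $\alpha>0$. Choose $X>y_*$ with $g(X)>0$ such that
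$$\int_X^\infty g\le\varepsilon/4,\qquad \int_X^\infty m^\star g\le\alpha\int_{y_*}^Xm^\star g .$$
As $\kappa$ decreases in $y$, the last inequality persists after inserting $\kappa(x,y)$ in both integrals. Therefore, for some $\zeta>0$ and all $x\in(0,X]$,
$$\ell^2\int_0^X\kappa_{s_0}m^\star g\ \ge\ \gamma^\star(x)+\alpha\ell^2\int_{y_*}^X\kappa\, m^\star g\ \ge\ \gamma^\star(x)+6\zeta .$$

By (8), there is a constant $\bar\gamma\ge2\zeta$ with $F(\bar\gamma)\ge1-\zeta/\bar\gamma$ and $P_e(\bar\gamma)\le\varepsilon/4$. Put $\underline\gamma=\min(\gamma^\star,\bar\gamma)$. Then $F(\underline\gamma)\ge F(\bar\gamma)m^\star$, so
$$\ell^2\int_0^X\kappa_{s_0}F(\underline\gamma)g\ \ge\ (1-\zeta/\bar\gamma)\big(\underline\gamma(x)+6\zeta\big)\ \ge\ \underline\gamma(x)+2\zeta .$$

Choose $x_*\in(0,X)$ with $\underline\gamma=\bar\gamma$ on $(0,x_*]$. Then choose $\delta<x_*$ with $\ell^2\rho\delta/x_*\le\zeta$ and $\rho\delta\le\varepsilon/4$. For $x\ge x_*$, removing $(0,\delta)$ from the integral costs at most $\zeta$, which gives (4). For $x<x_*$, the left side of (4) is larger than at $x_*$ and the right side is the same.

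Finally, the factor $s_0$, the two truncations and the cap $\bar\gamma$ each reduce $\int(1-P_e(\gamma^\star))g$ by at most $\varepsilon/4$. This gives (5). ∎

*Proof of Corollary 1.* Call $m:(0,\infty)\to[0,1]$ a subsolution if $m\le F(\ell^2\int\kappa mg)$. By induction in (2), every subsolution lies below $F(\gamma^\star)$. Note that $\mathcal E^\star<1-1/K$ exactly when $\gamma^\star\not\equiv0$.

Suppose (6) holds with $\lambda<\rho\ell^2$. For small $s$, we have $\ell^2\kappa_s(x,y)g(sy)\ge\lambda/(x+y)$ on $(0,1]^2$. So $m(\cdot/s)$, extended by zero, is a subsolution, and $\gamma^\star\not\equiv0$.

Conversely, suppose $\gamma^\star\not\equiv0$. By (3) and (4), the function $F(\underline\gamma(X\,\cdot))$ on $[\delta/X,1]$, extended by zero, satisfies (6) with $\lambda=\rho\ell^2$. The slack $\zeta$ allows $\lambda$ to be decreased, so $\lambda_K<\rho\ell^2$.

The accuracy $1-\mathcal E^\star=\inf_k\int(1-P_e(\gamma_k))g$ is upper semicontinuous in $\ell$. It is trivially lower semicontinuous where it takes its minimal value $1/K$. Elsewhere, (4) shows that $F(\underline\gamma(\cdot/s_0))$, extended by zero, is a subsolution for all $\ell'$ near $\ell$. For these $\ell'$ it follows that $\gamma^\star(s_0x)\ge\underline\gamma(x)$, and (5) gives lower semicontinuity.

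If (6) holds, then (8) and Hilbert's inequality give $\|m\|_2\le d\lambda\pi\|m\|_2$. Hence $\lambda_K\ge1/(\pi d)$. If $\lambda>1/\pi$, a small multiple of the top eigenfunction on $[\delta',1]$ satisfies (6) for small $\delta'$, by the first bound in (8).

Finally, the constant $m=F(\gamma)$ satisfies (6) when $\lambda F(\gamma)\log2\ge\gamma$. Take $K\gamma=(2+\eta)\log K$, with $\eta>0$ arbitrary. The maximum of $K$ standard Gaussians is at most $\sqrt{2\log K}$ with probability tending to one. So $P_e(\gamma)\to0$ and $F(\gamma)\to1$, which gives the last bound. ∎

*The norm of $\mathbf H_\mu$.* Let $V$ send a sequence $\mathbf v$ to $\sum_av_aq^a\in L^2(\mu)$. Then $\mathbf H_\mu=V^*V$, and $VV^*$ has kernel $\kappa$. For every $s$, the latter operator is unitarily equivalent to the kernel $\sqrt{g(sx)}\,\kappa_s(x,y)\sqrt{g(sy)}$ on $L^2(0,\infty)$. By (3) and monotone convergence, $\|\mathbf H_\mu\|=\pi\rho$.

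### A.2. Proof of Theorem 1

Here and in A.4, put
$$\Gamma_{ij}=\frac{q_iq_j}{nr(1-rq_iq_j)} .$$
A *score* is a bounded measurable function $\psi(x,\mathbf u,v)$, continuous in an action $v$ that ranges over a compact set. Let $\Psi(x,\gamma)$ be the largest expected score when $v$ is chosen from the output of (1). We prove the following by induction on $k$.

$(H_k)$ *For every score, every $L=o(n)$, and all functions $v_i$ of $(\mathbf A,\mathbf q,\sigma_1,\dots,\sigma_L)$,*
$$\frac1n\sum_i\psi(x_i,\mathbf u_i,v_i)\le\int\Psi(x,\gamma_k(x))g(x)\,dx+o_P(1).$$

The theorem follows by scoring correct labels, applying $(H_k)$ to the $K!$ relabelings of $\hat\sigma$, and letting $k\to\infty$. Statement $(H_0)$ is the law of large numbers.

Assume $(H_k)$ and fix an integer $N$. The average score differs by $\mathcal O(N^{-1/2})+o(1)$ in $L^2$ from its average over a random $N$-subset $I$ of $\{L+1,\dots,n\}$. The bounds below are uniform in the functions $v_i$. By exchangeability, we may therefore take $I$ to be the last $N$ nodes.

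*Pinning.* Let $\mathcal F_t$ be generated by $\mathbf q$, the edges not meeting $I$, and $\sigma_1,\dots,\sigma_t$. By the chain rule, the mutual informations $I(\sigma_{t+1};\sigma_{n-N}\mid\mathcal F_t)$, for $L\le t\le L+\sqrt n$, sum to at most $\log K$. Fix $t$ for which this term is $o(1)$. Write $\mathcal F=\mathcal F_t$ and $\hat{\mathbf u}_j=\mathbb E[\mathbf u_j\mid\mathcal F]$. Exchangeability and Pinsker's inequality give
$$n^{-2}\sum_{j,j'\notin I}\mathbb E\,\big\|\operatorname{Cov}(\mathbf u_j,\mathbf u_{j'}\mid\mathcal F)\big\|\to0 .\tag{9}$$

*The available information.* Fix $x_0>0$ and a unit vector $\mathbf a$. Apply $(H_k)$, with $t$ in place of $L$, to $v_j=\mathbf a^{\mathsf T}\hat{\mathbf u}_j$ and the score $\kappa(x_0,x)(2v\,\mathbf a^{\mathsf T}\mathbf u-v^2)$. For this score, $\Psi(x,\gamma)=\kappa(x_0,x)F(\gamma)$. By (9), replacing $\mathbf u_j$ by $\hat{\mathbf u}_j$ changes the average score by $o_P(1)$. Using finite nets of vectors $\mathbf a$, we obtain
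$$\boldsymbol\Omega(x_0):=\frac{\ell^2}n\sum_{j\notin I}\kappa(x_0,x_j)\hat{\mathbf u}_j\hat{\mathbf u}_j^{\mathsf T}\ \preceq\ \big(\gamma_{k+1}(x_0)+o_P(1)\big)\mathbf I .\tag{10}$$
The function $\boldsymbol\Omega$ is independent of $(x_i)_{i\in I}$, so (10) also holds at $x_0=x_i$ for $i\in I$.

*Decoupling the rows.* Condition on $\mathcal F$ and on the classes in $I$. For a family $\mathbf z=(\mathbf z_j)_{j\notin I}$ in the convex hull of the $\mathbf e_a$, consider the law of $(A_{ij})_{i\in I,j\notin I}$ with $\mathbf z_j$ in place of $\mathbf u_j$. Let $\Lambda_{\mathbf z}$ be its likelihood ratio to the model without communities. Then
$$\mathbb E_0\Lambda_{\mathbf z}\Lambda_{\mathbf z'}=\prod_{i\in I,\,j\notin I}\Big(1+\ell^2\Gamma_{ij}(\mathbf u_i^{\mathsf T}\mathbf z_j)(\mathbf u_i^{\mathsf T}\mathbf z'_j)\Big).$$
For $i\in I$, we have $n\Gamma_{ij}=\kappa(x_i,x_j)+o_P(1)=\mathcal O_P(1)$, uniformly in $j$. The product is thus $\mathcal O_P(1)$, uniformly in $\mathbf z,\mathbf z'$.

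By (9), the product has the same value up to $o_P(1)$ whether each of $\mathbf z,\mathbf z'$ is an independent sample from the posterior given $\mathcal F$ or equals $\hat{\mathbf u}$. Writing $\mathbb E_{\mathbf z}$ for the posterior average and expanding the square,
$$\mathbb E_0\big(\mathbb E_{\mathbf z}\Lambda_{\mathbf z}-\Lambda_{\hat{\mathbf u}}\big)^2=o_P(1).$$
The law of the edges inside $I$ depends on the classes by only $\mathcal O(n^{-1/2})$ in total variation. Up to a vanishing error in total variation, we may therefore suppose that these edges are uninformative, and that the rows indexed by $I$ are generated independently from $\hat{\mathbf u}$.

*Conclusion.* In this decoupled model, the log-likelihood ratio of row $i$ is a sum of independent terms of size $\mathcal O_P(n^{-1/2})$. By Lindeberg's theorem, its $K$ likelihood ratios approach in law those of the Gaussian shift experiment with information matrix $\boldsymbol\Omega(x_i)$. They are bounded in $L^2$, so the best expected scores also agree asymptotically. By (10), that best score is at most $\Psi(x_i,\gamma_{k+1}(x_i))+o_P(1)$.

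The classes in $I$ are independent given $\mathcal F$ and the rows. The rows are independent given $\mathcal F$, and the $x_i$ are independent. Applying Chebyshev's inequality at these three levels bounds the average score on $I$ by
$$\int\Psi(x,\gamma_{k+1}(x))g(x)\,dx+\mathcal O_P(N^{-1/2})+o_P(1).$$
Letting $n\to\infty$ and then $N\to\infty$ proves $(H_{k+1})$. ∎

### A.3. Proof of Theorem 2

If $\gamma^\star\equiv0$, a constant labeling suffices. Otherwise, fix the objects of Lemma 1. We shall reach the rate $\mathcal E^\star+6\varepsilon$, which is enough.

#### Step 1: Estimating the weights

Colour the nodes $1,\dots,B$ according to their index modulo a large constant $B$. Colour $B$ serves to estimate the weights, and colour $B-1$ is kept for Step 4. The others are *working* colours.

For $i$ not of colour $B$, let $\hat q_i$ be the fraction of colour-$B$ nodes adjacent to $i$, divided by $\int q\,\mu(dq)$. Put $\hat x_i=-\log\hat q_i$. By the Hoeffding and Dvoretzky–Kiefer–Wolfowitz inequalities, the following hold with probability tending to one. First, $\max_i|\hat q_i-q_i|\le C\sqrt{(\log n)/n}$. Second, for every class $a$, colour $b<B$ and interval $J\subset(0,X]$,
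$$\big|\{i\text{ of colour }b:\ \sigma_i=a,\ \hat x_i\in J\}\big|=\frac n{BK}\int_Jg+\mathcal O(\sqrt{n\log n}).\tag{11}$$
From now on we condition on all classes, all weights and all edges meeting colour $B$, and we assume these bounds. The remaining edges are independent.

A *cell* is the set of nodes of one colour $b<B$ with $\hat x_i\in J$, where $J\subset[cn^{-1/2}\log n,X]$ is an interval with $\int_Jg\ge cn^{-1/2}\log n$. By (11), a cell has at least $c\sqrt n\log n$ nodes, and its class proportions are $1/K+o(1)$.

For distinct nodes in cells, put $Y_{ij}=\sqrt n\,(A_{ij}/(\hat q_i\hat q_j)-1)$ and $h_i=\sqrt n(q_i/\hat q_i-1)=\mathcal O(\sqrt{\log n})$. Then $|Y_{ij}|\le C\sqrt n$ and, uniformly,
$$\mathbb EY_{ij}=\ell\,\mathbf u_i^{\mathsf T}\mathbf u_j-\beta+h_i+h_j+\mathcal O\Big(\frac{\log n}{\sqrt n}\Big),\qquad \operatorname{Var}Y_{ij}=\frac{(1+o(1))\,n}{\kappa(\hat x_i,\hat x_j)}.\tag{12}$$
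The variance estimate uses $1-\hat q_i\hat q_j\ge cn^{-1/2}\log n$.

#### Step 2: One update

Let $I$ be a cell and $V$ a union of cells disjoint from $I$. Let $(\mathbf a_j)_{j\in V}$ be vectors of $\mathbb R^d$ with zero sum, independent of the edges between $I$ and $V$. For $i\in I$, define
$$\mathbf t_i=\frac1\ell\sum_jY_{ij}\mathbf a_j,\qquad \boldsymbol\Sigma_i=\frac n{\ell^2}\sum_j\frac{\mathbf a_j\mathbf a_j^{\mathsf T}}{\kappa(\hat x_i,\hat x_j)},\qquad \mathbf G=\sum_j\mathbf a_j\mathbf u_j^{\mathsf T}.$$
The zero sum removes $h_i-\beta$ from (12). Conditionally on the $\mathbf a_j$, we get
$$\mathbf t_i=\mathbf G\mathbf u_i+\mathbf b+\boldsymbol\xi_i+\mathcal O\Big(\frac{\log n}{\sqrt n}\sum_j|\mathbf a_j|\Big).\tag{13}$$
Here $\mathbf b$ does not depend on $i$. The $\boldsymbol\xi_i$ are independent and centered, with covariances between $(1\pm o(1))\boldsymbol\Sigma_i$.

The *update at level $\gamma$* adds $(\gamma^{-1}\mathbf I-\boldsymbol\Sigma_i)^{1/2}\mathbf w_i$ to $\mathbf t_i$, with fresh standard Gaussian vectors $\mathbf w_i$. Nothing is added if the matrix is not positive semidefinite. It then subtracts the average over $I$. Call the result $\mathbf y_i$.

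**Lemma 2.** *Suppose $\sum_j|\mathbf a_j|\le C$, $\max_j|\mathbf a_j|\le C/(\sqrt n\log n)$, and $\boldsymbol\Sigma_i\preceq\gamma^{-1}\mathbf I$ on $I$. For every bounded Lipschitz $\varphi$ and $\eta>0$, and all large $n$,*
$$\big|\operatorname{avg}_I\varphi(\mathbf u_i,\mathbf y_i)-\mathbb E\varphi(\mathbf u,\mathbf G\mathbf u+\gamma^{-1/2}\mathbf w)\big|\le\eta$$
*with probability at least $1-e^{-c|I|}$.*

*Proof.* The independent summands of $\boldsymbol\xi_i$ are $\mathcal O(1/\log n)$. Let $\boldsymbol\xi'_i$ be the noise after adding the Gaussian term. The $\boldsymbol\xi_i'$ are independent, have uniformly bounded exponential moments, and converge uniformly in law to $\mathcal N(0,\gamma^{-1}\mathbf I)$.

By Bernstein's inequality, $|\operatorname{avg}_I\boldsymbol\xi'_i|$ is below any fixed constant with probability $1-e^{-c|I|}$. Also $\operatorname{avg}_I\mathbf u_i=o(1)$. By (13), $\max_i|\mathbf y_i-\mathbf G\mathbf u_i-\boldsymbol\xi'_i|$ is then as small as we wish. Apply Hoeffding's inequality to $\varphi(\mathbf u_i,\mathbf G\mathbf u_i+\boldsymbol\xi'_i)$. ∎

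A field $(\mathbf z_j)_{j\in E}$ on a cell $E$ is *$(m,\eta)$-good* if it is bounded by a constant, has zero sum, and
$$\big\|\operatorname{avg}_E\mathbf z_j\mathbf u_j^{\mathsf T}-\mathbf I\big\|\le\eta,\qquad \operatorname{avg}_E\mathbf z_j\mathbf z_j^{\mathsf T}\preceq m^{-1}\mathbf I .$$
Suppose $V$ consists of a bounded number of disjoint *source* cells $E$, each with a field and a number $m_E>0$. Let $\kappa_{IE}$ be the minimum of $\kappa(\hat x_i,\hat x_j)$ over $I\times E$. We then use
$$\omega_E=\frac{\ell^2m_E\kappa_{IE}|E|}n,\qquad \omega=\sum_E\omega_E,\qquad \mathbf a_j=\frac{\omega_E}{\omega|E|}\,\mathbf z_j\quad(j\in E).\tag{14}$$

**Lemma 3.** *Let $\gamma>0$, $0<m<F(\gamma)$ and $\varepsilon'>0$. For all small enough $\eta$ and all $\eta'\in(0,\eta]$, there is a finite set $\mathcal Q$ of matrices of norm at most $2/F(\gamma)$ with the following property. Suppose the source fields are $(m_E,\eta)$-good and independent of the edges between $I$ and $V$, and that $\omega\ge\gamma$. Then, with probability at least $1-e^{-c|I|}$:*

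1. *for some $\mathbf Q\in\mathcal Q$, the field $\mathbf Q\big(\hat{\mathbf u}_\gamma(\mathbf y_i)-\operatorname{avg}_I\hat{\mathbf u}_\gamma(\mathbf y_{i'})\big)$ is $(m,\eta')$-good on $I$;*
2. *assigning $i$ to the $\mathbf e_a$ nearest to $\mathbf y_i$ misclassifies a fraction at most $P_e(\gamma)+\varepsilon'$ of $I$.*

*Proof.* By (14), $\|\mathbf G-\mathbf I\|\le\eta$ and
$$\boldsymbol\Sigma_i\preceq\sum_E\frac{\omega_E^2}{\omega^2}\,\frac1{\omega_E}\,\mathbf I=\omega^{-1}\mathbf I .$$
So Lemma 2 applies. The centered field $\hat{\mathbf u}_\gamma(\mathbf y_i)-\operatorname{avg}_I\hat{\mathbf u}_\gamma$ has correlation matrix $\mathbf G'=F(\gamma)\mathbf I+\mathcal O(\eta)$ with the $\mathbf u_i$. Its second moment matrix is also $F(\gamma)\mathbf I+\mathcal O(\eta)$. The implied constants depend only on $K$ and $\gamma$.

A fine enough net $\mathcal Q$ contains $\mathbf Q$ with $\|\mathbf Q\mathbf G'-\mathbf I\|\le\eta'$. After multiplication by $\mathbf Q$, the second moment is $F(\gamma)^{-1}\mathbf I+\mathcal O(\eta)\preceq m^{-1}\mathbf I$. For item 2, apply Lemma 2 to a Lipschitz upper approximation of the error indicator, whose boundary has measure zero. ∎

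The output field is bounded by $4\sqrt d/F(\gamma)$, whatever the bound on the sources. Hence no constant deteriorates when the lemma is iterated.

#### Step 3: Moving the window

Let $R$ be a large integer. Put $\theta=(X/\delta)^{1/R}$, $y_k=\delta\theta^k$ and $s_t=s_0\theta^t$. The time $t$ runs from $t_0$ to $0$, where $t_0$ is the smallest integer with $s_{t_0}\ge n^{-1/2}\log n$.

The window $W_t$ consists of the working nodes with $\hat x_i\in(s_t\delta,s_tX]$. It is divided into cells by colour and by the bins $(s_ty_{k-1},s_ty_k]$, $1\le k\le R$. By (11), $|W_{t_0}|$ has order $\sqrt n\log n$, and every cell has at least $c|W_{t_0}|$ nodes.

To bin $k$ we attach the level $\underline\gamma(y_k)$ and a number $m_k$ slightly below $F(\underline\gamma(y_k))$. Let $I$ be a cell in bin $k$ of $W_{t+1}$. Take as sources the cells of $W_t$, omitting at most $R$ working colours. By (3), (11) and (14), uniformly in $t$,
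$$\omega\ge(1-o(1))\,\frac{B-R-2}B\,\ell^2\sum_{l=1}^Rm_l\,\kappa_{s_0}(\theta y_k,y_l)\int_{y_{l-1}}^{y_l}g .$$
Choose $R$ large, then $B$ large and each $m_l$ close enough to $F(\underline\gamma(y_l))$. By (4) and uniform continuity,
$$\omega\ge\underline\gamma(y_k).\tag{15}$$
Fix $\eta=\eta'$ small enough for Lemma 3 to hold in all $R$ bins, with $\varepsilon'=\varepsilon$.

Successive windows overlap, so independence has to be arranged. For each word $S=(b_1,\dots,b_R)$ of working colours, we compute a field $\mathbf z^{t,S}$ on those cells of $W_t$ whose colour is not in $S$.

- At time $t_0$, start from a labeling $\tilde\sigma$ of $W_{t_0}$. Use $\mathbf e_{\tilde\sigma_j}$, centered in each cell.
- To compute $\mathbf z^{t+1,S}$ on a cell of colour $b$, put $S'=(b,b_1,\dots,b_{R-1})$. Perform the update from $\mathbf z^{t,S'}$, choose a matrix $\mathbf Q$, and form the field in item 1 of Lemma 3.

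The output is the classification in item 2 of Lemma 3, for $t=0$ and $S=(1,\dots,1)$. A *run* is specified by $\tilde\sigma$ and the choices of $\mathbf Q$. All runs share the same auxiliary Gaussian vectors. There are $\mathcal O(\log n)$ updates in a run, hence $n^{\mathcal O(1)}$ runs for each $\tilde\sigma$.

For fixed $\tilde\sigma$, define the *ideal run* by always choosing the first $\mathbf Q$ that gives a good field, or the first element of $\mathcal Q$ if none does. This choice depends only on the $\mathbf y_i$ of that update and on the conditioned data. We claim that in the ideal run:

> For $1\le l\le R$, the field $\mathbf z^{t,S}$ does not depend on the edges meeting the nodes of colour $b_l$ in $W_{t+l}$.

This is clear at time $t_0$. Consider $\mathbf z^{t+1,S}$, and first let $l<R$. The colour $b_l$ is in position $l+1$ of $S'$, so the induction hypothesis covers $\mathbf z^{t,S'}$. The newly read edges have no endpoint of colour $b_l$. For $l=R$, the window $W_{t+1+R}$ is disjoint from all windows used so far. This proves the claim.

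The case $l=1$, applied to $S'$, is the independence required by Lemma 3.

Suppose $\tilde\sigma$ is wrong on at most a fraction $\varepsilon_0$ of $W_{t_0}$. For small $\varepsilon_0$, the initial fields are good, since $m_k<1$. By (15), Lemma 3 and a union bound, all updates of the ideal run succeed, except with probability $\mathcal O(\log n)e^{-c|W_{t_0}|}$. Here $c$ does not depend on $\varepsilon_0$. For small $\varepsilon_0$, there are at most $e^{c|W_{t_0}|/2}$ such labelings $\tilde\sigma$.

If all updates succeed, the fraction of the $n$ nodes that the output labels correctly is at least
$$\frac{B-3}B\sum_{k=1}^R\big(1-P_e(\underline\gamma(y_k))-\varepsilon\big)\int_{y_{k-1}}^{y_k}s_0\,g(s_0y)\,dy-o(1).$$
By (5), this exceeds $1-\mathcal E^\star-3\varepsilon$ if $R$ and $B$ were chosen large enough. We have proved:

$(\ast)$ *With probability tending to one, for every $\tilde\sigma$ with error fraction at most $\varepsilon_0$, some run started from $\tilde\sigma$ correctly labels at least $(1-\mathcal E^\star-3\varepsilon)n$ nodes.*

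#### Step 4: Selecting a run

All runs label the same set $V$, whose size has order $n$. We estimate the accuracy of each output $\hat\sigma$ without knowing the classes.

Let $I$ be the cell of colour $B-1$ with $\hat x_i\in(s_0\delta,s_0X]$. No run reads its edges. Apply the update with
$$\mathbf a_j=\big(\mathbf e_{\hat\sigma_j}-\operatorname{avg}_V\mathbf e_{\hat\sigma_{j'}}\big)/|V| .$$
The hypotheses of Lemma 2 hold at a small fixed level $\gamma$. Up to $o(1)$, the best agreement of $\hat\sigma$ with the classes on $V$ is
$$\operatorname{acc}(\mathbf G)=\frac1K+\frac1{K^2}\max_\tau\sum_a\mathbf e_{\tau(a)}^{\mathsf T}\mathbf G\mathbf e_a .$$
This depends only on the multiset $\{\mathbf G\mathbf e_a\}$. That multiset is determined by the law of $\mathbf G\mathbf u+\gamma^{-1/2}\mathbf w$, because Gaussian convolution is injective.

The matrices $\mathbf G$ lie in a fixed compact ball. By compactness, there are finitely many bounded Lipschitz test functions and an $\eta_1>0$ with the following property. If their expectations under two matrices of the ball agree within $3\eta_1$, then the two values of $\operatorname{acc}$ agree within $\varepsilon$.

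Search a fixed fine net for a matrix whose expectations match the empirical averages of the $\mathbf y_i$ within $2\eta_1$. By Lemma 2, this estimates $\operatorname{acc}(\mathbf G)$ within $\varepsilon$, except with probability $e^{-cn}$. There are
$$K^{|W_{t_0}|}n^{\mathcal O(1)}=\exp(\mathcal O(\sqrt n\log n))$$
runs in total. With probability tending to one, all their estimates are therefore accurate.

Execute all runs, return the one with the largest estimate, and label the remaining nodes arbitrarily. By $(\ast)$, the error is at most $\mathcal E^\star+5\varepsilon+o_P(1)$. This proves the first assertion of the theorem.

#### Step 5: Starting in polynomial time

Let $\pi\rho\ell^2>1$. Both $(\ast)$ and Step 4 hold simultaneously for all $\tilde\sigma$. It therefore suffices to compute, using any edges, a polynomial list of labelings of $W_{t_0}$ that contains one of error fraction at most $\varepsilon_0$ with probability $1-\varepsilon-o(1)$.

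*Linear amplification.* Choose $\delta'$ so that the kernel $\rho\ell^2/(x+y)$ on $[\delta',1]$ has top eigenvalue $\Lambda_0>1$, with positive continuous eigenfunction $\phi$. Fix $1<\Lambda<\Lambda_1<\Lambda_0$.

Repeat the construction of Step 3 with $[\delta',1]$ in place of $[\delta,X]$. Use $R'$ bins of ratio $\theta'$ and scales $n^{-1/4}\theta'^{\,t}$, for $0\le t\le T=\lfloor\log n/\log\Lambda\rfloor$. In (14), let $m_E$ be the value $\phi_E$ of $\phi$ at the rescaled right endpoint of the bin. For $R'$ large, all scales are at most $n^{-1/8}$. For $R'$ and then $B$ large, (3) and (11) give $\omega\ge\Lambda_1\phi_I$. We take $B$ this large from the outset.

This time the new field is simply $\mathbf t_i-\operatorname{avg}_I\mathbf t_{i'}$. To start, guess $p$ nodes of each class in each initial cell $E$, where $p$ is a large constant. There are $n^{\mathcal O(1)}$ guesses, and we analyze a fixed correct one. Put $\mathbf z_j=|E|\mathbf u_j/(Kp)$ on the chosen nodes and $\mathbf z_j=0$ elsewhere. Taking maxima over all words and cells at time $t$, define
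$$\nu_t=\max\ \phi_E\,\mathbb E\operatorname{avg}_E|\mathbf z_j|^2,\qquad \alpha_t=\max\ \big(\mathbb E\|\operatorname{avg}_E\mathbf z_j\mathbf u_j^{\mathsf T}-\mathbf I\|^2\big)^{1/2}.$$
Thus $\alpha_0=0$ and $\nu_0\le Cn^{3/4}/p$.

The independence claim of Step 3 holds unchanged. So (13) applies, with
$$\mathbb E|\boldsymbol\xi_i|^2\le(1+o(1))\frac{\nu_t}\omega,\qquad \mathbb E\Big(\sum_j|\mathbf a_j|\Big)^2\le C\nu_t,\qquad \mathbb E\|\mathbf G-\mathbf I\|^2\le\alpha_t^2 .$$
The new second moment is at most $\operatorname{avg}_I|\mathbf t_i-\mathbf b|^2$. Hence
$$\nu_{t+1}\le\nu_t/\Lambda+C(1+\alpha_t)^2 .$$
With $\bar{\mathbf u}=\operatorname{avg}_I\mathbf u_i$, the new correlation matrix is $\operatorname{avg}_I\mathbf t_i(\mathbf u_i-\bar{\mathbf u})^{\mathsf T}$. Here $|I|\ge cn^{3/4}$, so (11) gives $\operatorname{avg}_I\mathbf u_i(\mathbf u_i-\bar{\mathbf u})^{\mathsf T}=\mathbf I+\mathcal O(n^{-1/5})$. By (13) and conditional independence of the $\boldsymbol\xi_i$,
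$$\alpha_{t+1}\le\alpha_t+Cn^{-1/5}(1+\alpha_t)+Cn^{-3/8}\sqrt{\nu_t}.$$
For large $p$, induction gives $\nu_t\le\nu_0\Lambda^{-t}+C$ and $\alpha_t\le Cp^{-1/2}+o(1)\le1$ for all $t\le T$. These constants do not depend on $p$. In particular, $\nu_T\le C$.

Fix one word and one of its cells $E$ at time $T$, and let $s$ be the final scale. By Markov's inequality, with probability at least $1-\varepsilon$, the field has $\operatorname{avg}_E|\mathbf z_j|^2\le C_1$ and correlation matrix within $C_1p^{-1/2}+o(1)$ of $\mathbf I$. Here $C_1$ does not depend on $p$.

Set to zero the $\mathbf z_j$ of norm above $p$, and center again. This changes the correlation matrix by $\mathcal O(1/p)$ and does not increase $\operatorname{avg}_E|\mathbf z_j|^2$. We obtain a $(1/C_1,\eta_2)$-good field, where $\eta_2$ can be made arbitrarily small by increasing $p$.

*Return to the first window.* The edges read so far join nodes whose values $\hat x$ have ratio at most $\theta'/\delta'$. Put $s'=s\delta'^2/\theta'$. For a constant $N$, let $I_1,\dots,I_N$ be the cells of colour 1 with $\hat x_i\in(2^{-k}s',2^{1-k}s']$, $1\le k\le N$. The edges between these cells and $E$ have not been read.

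With source $E$ and target $I_k$, (14) gives $\omega\ge\gamma'$, where $\gamma'>0$ depends on neither $N$ nor $p$. Indeed, $|E|\ge cns$ and $\kappa_{I_kE}\ge c/s$. Take $p$ large enough for Lemma 3 at level $\gamma'$. After enumerating finitely many matrices, we obtain an $(F(\gamma')/2,\eta_3)$-good field on every $I_k$, with $\eta_3$ as small as we wish.

Finally, use $I_1,\dots,I_N$ as sources for each cell $I$ of $W_{t_0}$. These edges have not been read either. Since $|I_k|\ge cn2^{-k}s'$ and $\kappa_{II_k}\ge c2^k/s'$, we have $\omega\ge c'N$, with $c'$ independent of $N$. Choose $N$ with $P_e(c'N)\le\varepsilon_0/2$, and then $\eta_3$ small. Item 2 of Lemma 3 labels $W_{t_0}$ with error fraction at most $\varepsilon_0$. This completes the proof. ∎

### A.4. Proof of Theorem 3

*The matrix $\boldsymbol\Gamma$.* Put $\mathbf v_i=\{(\sqrt r\,q_i)^a\}_{a\ge1}$. Then $\Gamma_{ij}=\mathbf v_i^{\mathsf T}\mathbf v_j/(nr^2)$, so $\boldsymbol\Gamma\succeq0$. Also $|\mathbf v_i|^2\le\sqrt n/\beta$.

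Testing $\mathbf H_\mu$ on the indicator of $\{1,\dots,a\}$ gives $\int q^{2a}\mu(dq)\le\|\mathbf H_\mu\|/a$. Hence $\mathbb E|\mathbf v_i|^2=\mathcal O(\log n)$ and $n^{-1}\mathbb E|\mathbf v_i|^4\to0$. It follows that $n^{-1}\sum_i\mathbf v_i\mathbf v_i^{\mathsf T}$ is within $o_P(1)$ of its mean in Hilbert–Schmidt norm, and that its trace is within $o_P(1)$ of the expected trace. The mean has norm at most $\|\mathbf H_\mu\|$. With probability tending to one, we thus have
$$\|\boldsymbol\Gamma\|\le\|\mathbf H_\mu\|+o(1),\qquad \operatorname{tr}\boldsymbol\Gamma\le C\log n,\qquad \Gamma_*:=\max_i\Gamma_{ii}\le Cn^{-1/2}.\tag{16}$$
If the support of $\mu$ stays away from 1, the last two bounds improve to $C$ and $C/n$. Condition on such a $\mathbf q$.

*Reduction to a quadratic form.* Let $\mathcal R_D$ be the supremum of $(\mathbb E\Phi)^2/\mathbb E_0\Phi^2$ over polynomials of degree at most $D$. Expanding in products of standardized entries of $\mathbf A$ gives
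$$\mathcal R_D=\sum_{|\mathcal G|\le D}\ \mathbb E\prod_{ij\in\mathcal G}\ell^2\Gamma_{ij}\,\mathbf U_i^{\mathsf T}\mathbf U_j .$$
Here $\mathcal G$ ranges over edge sets, and $\mathbf U_i=\mathbf u_i\otimes\mathbf u_i'$ for an independent copy $\mathbf u'$. The $\mathbf U_i$ are i.i.d. and centered, with identity covariance and norm $d$.

For every multigraph, loops included, $\mathbb E\prod\mathbf U_i^{\mathsf T}\mathbf U_j=(\mathbb E\prod\mathbf u_i^{\mathsf T}\mathbf u_j)^2\ge0$. Adding these terms gives
$$\mathcal R_D\le\mathbb E\sum_{k\le D}\frac{Z^k}{k!},\qquad Z=\frac{\ell^2}2\sum_{i,j}\Gamma_{ij}\mathbf U_i^{\mathsf T}\mathbf U_j\ge0 .$$
Let $\boldsymbol\xi_i\in\mathbb R^{d^2}$ be centered and jointly Gaussian, with $\mathbb E\boldsymbol\xi_i\boldsymbol\xi_j^{\mathsf T}=\ell^2\Gamma_{ij}\mathbf I$. Then $e^Z=\mathbb E_{\boldsymbol\xi}\exp(\sum_i\boldsymbol\xi_i^{\mathsf T}\mathbf U_i)$.

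*Small values of $Z$.* Choose $\eta>0$ with $(1+\eta)\ell^2\|\mathbf H_\mu\|<1$. Choose $\alpha>0$ such that $\mathbb Ee^{\mathbf h^{\mathsf T}\mathbf U_i}\le e^{(1+\eta)|\mathbf h|^2/2}$ for $|\mathbf h|\le\alpha$. Put $Z_0=\alpha^2/(8\ell^2\Gamma_*)$.

Tilting the Gaussian law by $\exp(\sum_i\boldsymbol\xi_i^{\mathsf T}\mathbf U_i)$ shifts $\boldsymbol\xi_i$ by $\ell^2\sum_j\Gamma_{ij}\mathbf U_j$. By Cauchy–Schwarz, this shift has squared norm at most $2\ell^2\Gamma_*Z$. If $Z\le Z_0$, all shifts have norm at most $\alpha/2$. Since $\Gamma_*\log n\to0$, the event $\max_i|\boldsymbol\xi_i|\le\alpha$ then has tilted probability at least $1/2$.

Restricting to this event and averaging over the $\mathbf U_i$ yields
$$\mathbb E[e^Z;Z\le Z_0]\le2\,\mathbb Ee^{\frac{1+\eta}2\sum_i|\boldsymbol\xi_i|^2}=2\det\big(\mathbf I-(1+\eta)\ell^2\boldsymbol\Gamma\big)^{-d^2/2}\le2e^{C\operatorname{tr}\boldsymbol\Gamma}.$$

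*Large values of $Z$.* Hoeffding's lemma gives $\mathbb Ee^{\mathbf h^{\mathsf T}\mathbf U_i}\le e^{d^2|\mathbf h|^2/2}$ for all $\mathbf h$. The same Gaussian representation then gives $\mathbb Ee^{Z/d^2}\le e^{C\operatorname{tr}\boldsymbol\Gamma}$. Since $\sum_{k\le D}Z^k/k!\le(2d^2)^De^{Z/(2d^2)}$, the event $Z>Z_0$ contributes at most
$$(2d^2)^D\,e^{-Z_0/(2d^2)}\,e^{C\operatorname{tr}\boldsymbol\Gamma}.$$
Hence $\mathcal R_D\le3e^{C\operatorname{tr}\boldsymbol\Gamma}$ whenever $D\le c/\Gamma_*$. Both assertions now follow from (16) and its improvement. ∎

## REFERENCES

[1] A. Decelle, F. Krzakala, C. Moore, and L. Zdeborová, "Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications," *Phys. Rev. E*, vol. 84, 066106, 2011.

[2] E. Abbe and C. Sandon, "Detection in the stochastic block model with multiple clusters: proof of the achievability conjectures, acyclic BP, and the information-computation gap," arXiv:1512.09080.

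[3] T. Lesieur, F. Krzakala, and L. Zdeborová, "Constrained low-rank matrix estimation: phase transitions, approximate message passing and applications," *J. Stat. Mech.*, 2017.

[4] M. Lelarge and L. Miolane, "Fundamental limits of symmetric low-rank matrix estimation," *Probab. Theory Relat. Fields*, vol. 173, 2019.

[5] B. Chin, E. Mossel, Y. Sohn, and A. S. Wein, "Stochastic block models with many communities and the Kesten–Stigum bound," arXiv:2503.03047.

[6] B. Karrer and M. E. J. Newman, "Stochastic blockmodels and community structure in networks," *Phys. Rev. E*, vol. 83, 016107, 2011.

[7] H. Tiomoko Ali and R. Couillet, "Performance analysis of spectral community detection in realistic graph models," in *Proc. IEEE ICASSP*, 2016.

[8] H. Tiomoko Ali and R. Couillet, "Improved spectral community detection in large heterogeneous networks," *J. Mach. Learn. Res.*, vol. 18, 2018.

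[9] J. K. Behne and G. Reeves, "Fundamental limits for rank-one matrix estimation with groupwise heteroskedasticity," in *Proc. AISTATS*, 2022.

[10] A. Guionnet, J. Ko, F. Krzakala, and L. Zdeborová, "Low-rank matrix estimation with inhomogeneous noise," arXiv:2208.05918.

[11] A. Pak, J. Ko, and F. Krzakala, "Optimal algorithms for the inhomogeneous spiked Wigner model," in *Proc. NeurIPS*, 2023.

[12] P. Mergny, J. Ko, and F. Krzakala, "Spectral phase transition and optimal PCA in block-structured spiked models," in *Proc. ICML*, 2024.

[13] D. De and D. Kunisky, "Computational and statistical lower bounds for low-rank estimation under general inhomogeneous noise," preprint, 2025.

[14] S. Kudekar, T. Richardson, and R. Urbanke, "Threshold saturation via spatial coupling: why convolutional LDPC ensembles perform so well over the BEC," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[15] J. Barbier, M. Dia, N. Macris, F. Krzakala, and L. Zdeborová, "Rank-one matrix estimation: analysis of algorithmic and information theoretic limits by the spatial coupling method," arXiv:1812.02537.

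[16] B. Hajek and S. Sankagiri, "Community recovery in a preferential attachment graph," arXiv:1801.06818.

[17] S. B. Hopkins and D. Steurer, "Efficient Bayesian estimation from few samples: community detection and related problems," in *Proc. IEEE FOCS*, 2017.

[18] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, vol. 19, 2008.

[19] D. Kunisky, A. S. Wein, and A. S. Bandeira, "Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio," arXiv:1907.11636.

[20] A. S. Bandeira, J. Banks, D. Kunisky, C. Moore, and A. S. Wein, "Spectral planting and the hardness of refuting cuts, colorability, and communities in random graphs," in *Proc. COLT*, 2021.

[21] J. Ding, Y. Hua, L. Slot, and D. Steurer, "Low degree conjecture implies sharp computational thresholds in stochastic block model," preprint, 2025.

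[22] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, 2nd ed., Cambridge University Press, 1952.
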